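# The Optimal Batch–Regret Trade-off for Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of generalized linear contextual bandits with stochastic arm sets and $M$ batches, up to logarithmic factors and a polynomial in $M$. The answer depends on the horizon $T$, the dimension $d$, and all three non-linearity parameters $\kappa,\kappa^*,\hat\kappa$ of Sawarni, Das, Barman and Sinha. For long horizons it is
$$d^2\Big(\frac{\kappa\hat\kappa}{\kappa^*}\Big)^{\frac{1}{2^M-1}}\Big(\frac{T}{\hat\kappa d^2}\Big)^{\frac{2^{M-1}}{2^M-1}} .$$
The exponent of $T$ in their guarantee can therefore be lowered to the one for linear bandits, but at that exponent no algorithm has a $\kappa$-free leading term. For general horizons the regret solves a two-step recursion, and even for constant $\kappa^*,\hat\kappa$ it passes through $M-1$ different power laws. The lower bound allows adaptive update times and a known arm-set distribution, and needs only $d\ge \mathrm{poly}(M,\log\kappa)$. The matching algorithm fixes its update times in advance, does not know the distribution, and depends logarithmically on the norm of the parameter.

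## 1 Introduction

In a generalized linear contextual bandit, the learner repeatedly picks a vector $x$ from a set of arms and receives a reward with mean $\mu(\langle x,\theta^*\rangle)$. The slope of $\mu$ controls how much a reward reveals and how much a small mistake costs. The smallest slope over all arms, written $1/\kappa$, can be exponentially small in $\|\theta^*\|$. A fully adaptive learner pays for $\kappa$ only in a lower-order term [FACF20, AFC21].

Sawarni, Das, Barman and Sinha [SDBS24] studied learners that may use only $M$ policies. In their setting **M1** the update times are fixed in advance, and in **M2** they are chosen adaptively. Their **M1** algorithm, B-GLinCB, spends its first batch estimating slopes. This removes $\kappa$ from the leading term, which then grows as $T^{2^{M-1}/(2^M-2)}$.

For multi-armed and linear bandits, the optimal exponent with $M$ batches is
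$$\alpha_M:=\frac{2^{M-1}}{2^M-1}$$
[PRCS16, GHRZ19, ZJZ25]. The exponent of B-GLinCB is $\alpha_{M-1}$, so its warm-up costs exactly one batch. We determine how much of this cost is necessary.

### 1.1 Our Contributions

- We define a rate $\Psi_M$ and prove that every $M$-batch algorithm has regret at least $\Psi_M/\mathrm{poly}(M,\log\kappa)$ on some logistic instance (Theorem 3.1). This holds under **M2**, even if the distribution of arm sets is known.
- We give an **M1** algorithm, ProbeGLin, with regret $O(M\Psi_M\log^3(ST))$ for every bounded generalized linear model (GLM) with $\|\theta^*\|\le S$ (Theorem 4.1). The guarantee holds at every horizon.
- We solve the recursion for $\Psi_M$ in two regimes (Proposition 2.3). A $\kappa$-free leading term, with a remainder polynomial in $\kappa$, is possible at every exponent above $\alpha_M$ and impossible at $\alpha_M$.

### 1.2 Remarks on Contributions and Comparison with Prior Work

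**Remark 1.1 (Two-step recursion).** The classical batch grids come from a recursion of the form $t_{k+1}\propto\sqrt{t_k}$. Here $t_{k+1}$ depends on both $t_k$ and $t_{k-1}$, because batch $k-1$ determines whether batch $k$ can find the arms of large slope. A cross term of this shape, involving the warm-up length, appears in the analysis of B-GLinCB. We show that such a term, involving the two latest batches, belongs to the problem itself.

**Remark 1.2 (Earlier lower bounds).** The bound $\Omega(d\sqrt{T/\kappa^*})$ is due to [AFC21]. Our Type II block is essentially the construction used for its simple-regret analogue in [LBAHS26]. The difficulty of finding a good arm among nearly uninformative ones is shown in [DMV19, JJMN21, RHJR24]. Those results do not restrict adaptivity. From [ZJZ25] we take the idea of giving each batch its own block of coordinates. Our new ingredient is the Type III block, in which one hidden word must be found before a second can be learned efficiently.

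**Remark 1.3 (Earlier upper bounds).** The closest result is the trade-off of [ZJZ25] for linear rewards, which extends [RYZ21]. For GLMs, [YO26] obtain near-optimal regret with $O(\log\log T)$ parameter updates, using action rules that react to the arm sets seen within a batch. We know of no earlier matching bounds in $\kappa$ for a given $M$. Our algorithm uses the scaled design updates of [ZJZ25]. It also uses a form of inverse gap weighting, whose epoch-by-epoch analysis is from [SX22] and whose combination with spanners is from [ZFLM22].

## 2 Notations and Preliminaries

**Notations.** We write $a\wedge b=\min\{a,b\}$, $\|x\|_{\mathbf V}^2=x^\top\mathbf Vx$ and $\psi(y)=1\wedge y^2$. The letter $C$ denotes absolute constants that may change from line to line.

**Definition 2.1 (GLM).** The reward $r\in[0,1]$ of an arm $x$ has density $\exp(rz-b(z))$ with respect to a fixed measure, where $z=\langle x,\theta^*\rangle$ is the *logit* of $x$. Its mean is $\mu(z)=\dot b(z)$ and its variance is the *slope* $\dot\mu(z)\le1/4$.

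Rewards in $[0,R]$ reduce to this case by scaling. The logistic model has $\mu(z)=1/(1+e^{-z})$. By [SDBS24], every GLM with rewards in $[0,1]$ satisfies $|\ddot\mu|\le\dot\mu$. Hence
$$\dot\mu(z')\le e^{|z-z'|}\dot\mu(z).\tag{1}$$
By Taylor's theorem, the KL divergence between the rewards at logits $z$ and $z'$ is at most $\frac12(z-z')^2$ times the largest slope between them.

**Problem.** In each of $T$ rounds, a finite subset $\mathcal X$ of the unit ball of $\mathbb R^d$ is drawn independently from a distribution $\mathcal D$. A policy $\pi$ assigns to each arm set a distribution over its arms. With $x^*$ a best arm of $\mathcal X$, let
$$\mathrm{reg}(\pi)=\mathbb E_{\mathcal X\sim\mathcal D}\,\mathbb E_{x\sim\pi(\mathcal X)}\big[\mu(\langle x^*,\theta^*\rangle)-\mu(\langle x,\theta^*\rangle)\big].$$

An $M$-batch algorithm runs policies $\pi_1,\dots,\pi_M$ for $n_1,\dots,n_M$ consecutive rounds. Unused batches at the end have length zero. Put $T_0=0$ and $T_j=n_1+\dots+n_j$. The policy $\pi_{j+1}$ is chosen at time $T_j$ from the history, which includes the algorithm's random seed.

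Under **M1** the lengths are fixed in advance. Under **M2** the algorithm decides after every reward whether to end the batch. In both settings the expected regret is
$$\mathrm{R}_T=\mathbb E\sum_{j}n_j\,\mathrm{reg}(\pi_j).$$

### 2.1 Non-Linearity Parameters

Write $v(\mathcal X)=\dot\mu(\langle x^*,\theta^*\rangle)$. Following [SDBS24], let $\mathcal I$ be the class of instances with $\|\theta^*\|\le S$ in which
$$\text{every arm has slope at least }\frac1\kappa,\qquad v(\mathcal X)\le\frac1{\kappa^*}\ \text{ always},\qquad \mathbb E\,v(\mathcal X)\le\frac1{\hat\kappa}.$$
The algorithm knows these bounds and the function $b$. We assume $S\ge1$ and $4\le\kappa^*\le\hat\kappa\le\kappa/3$. The exact parameters of any instance satisfy this chain once $\kappa$ is tripled.

### 2.2 The Rate

For $s,t\ge0$ let $c(t)=1\wedge(\kappa d^2/t)$, with $c(0)=1$, and let $h(s)=c(s)\wedge(\kappa^*/\hat\kappa)$. Define
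$$F(s,t)=\max\Big\{\,c(t),\ \ \sqrt{\frac{c(t)}{\kappa\hat\kappa}},\ \ \frac{\sqrt{h(s)\,c(t)}}{\kappa^*}\,\Big\}.\tag{2}$$
Informally, $F(s,t)$ is the best per-round regret available after updates at times $s\le t$.

**Definition 2.2.** For $\rho>0$, put $t_{-1}=t_0=0$ and
$$t_{k+1}=\frac{\rho}{F(t_{k-1},t_k)}.\tag{3}$$
The rate $\Psi=\Psi_M$ is the unique $\rho$ for which $t_M=T$.

From now on $t_k$ denotes the sequence for $\rho=\Psi$, and
$$f_k:=F(t_{k-1},t_k)=\Psi/t_{k+1}.$$
Appendix C shows that $\Psi$ is well defined and equals $T$ when $T\le\kappa d^2$. It also proves the following.

**Proposition 2.3.** Let $M\ge2$ and $n=T/d^2>\kappa$.

(a) If $n\ge\kappa^7$, then $\Psi=d^2(\kappa\hat\kappa/\kappa^*)^{1/(2^M-1)}(n/\hat\kappa)^{\alpha_M}$.

(b) If $\kappa^*=\hat\kappa=4$, so that the optimal arms are unrestricted, then within a factor of $4$,
$$\Psi\asymp d^2\max_{2\le j\le M}\Big(\kappa^{\gamma_j+2^{j-1}}\,n^{2^{M-1}}\Big)^{\frac1{2^M+\gamma_j}},\qquad \gamma_j=\frac{(3j-8)2^j-(-1)^j}{9}.$$
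Each term is the largest on some range of horizons.

(c) If $M\ge\log_2T$, then $\Psi$ is within a factor of $2$ of $\max\{\kappa d^2,\ d\sqrt{T/\hat\kappa}\}$.

The first cases of (b) are:

| $M$ | order of $\Psi/d^2$ |
|---|---|
| 2 | $\kappa^{1/3}n^{2/3}$ |
| 3 | $\kappa^{1/7}n^{4/7}+\kappa^{5/9}n^{4/9}$ |
| 4 | $\kappa^{1/15}n^{8/15}+\kappa^{5/17}n^{8/17}+\kappa^{15/23}n^{8/23}$ |

### 2.3 Design Policies

**Lemma 2.4 (Volumetric spanners [HK16, BMV23]).** Every nonempty finite $\mathcal Y\subset\mathbb R^d$ contains points $y_1,\dots,y_{3d}$, possibly repeated, such that $\langle x,\Delta\rangle^2\le\sum_i\langle y_i,\Delta\rangle^2$ for all $x\in\mathcal Y$ and $\Delta\in\mathbb R^d$.

Local search on $\det\sum_iy_iy_i^\top$, within the span of $\mathcal Y$, finds such a list. Let $\pi_{\rm sp}(\mathcal Y)$ be uniform on it. Since $1\wedge\sum_i a_i\le\sum_i(1\wedge a_i)$ for $a_i\ge0$,
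$$\max_{x\in\mathcal Y}\psi(\langle x,\Delta\rangle)\le3d\ \mathbb E_{y\sim\pi_{\rm sp}(\mathcal Y)}\psi(\langle y,\Delta\rangle).\tag{4}$$

## 3 The Lower Bound

The hard instances are logistic. Set
$$\ell=\lceil2\ln\kappa\rceil,\qquad q=8\ell,\qquad m=\Big\lfloor\frac d{20M\ell}\Big\rfloor,\qquad\eta=\frac1{2^{17}M^3\ell^5}.$$
For $y\ge4$, let $z(y)\ge0$ be the logit whose slope is $1/y$.

**Words.** A word is an element $u\in[q]^m$. Let $\phi(u)\in\mathbb R^{qm}$ be its one-hot encoding divided by $\sqrt m$. Then $\mathrm{agr}(u,u'):=\langle\phi(u),\phi(u')\rangle$ is the fraction of positions in which $u$ and $u'$ agree.

**Blocks.** There is one block for each $k=0,\dots,M-1$, with its own $2qm+1$ coordinates. Its arm set, drawn with probability $p$, consists of the vectors $(1,\phi(u),\phi(a))/\sqrt3$ for all pairs of words $(u,a)$. On these coordinates $\theta^*$ equals $\sqrt3\,(z_0,B\phi(U),\epsilon\phi(A))$, for hidden words $U$ and $A$. The arm $(u,a)$ therefore has logit
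$$z_0+B\,\mathrm{agr}(u,U)+\epsilon\,\mathrm{agr}(a,A).$$
All $2M$ hidden words are independent and uniform.

Block $k$ has Type I, II or III according to whether the first, second or third term of (2) attains $f_k$, with ties broken arbitrarily. Its parameters are given below, where $z_1=z_0+B+\epsilon$ is the best logit.

| Type | $p$ | $z_0$ | $z_1$ | $\epsilon$ |
|---|---|---|---|---|
| I | $\eta\,c(t_k)$ | $-z(\kappa)$ | $z(\kappa)$ | $0$ |
| II | $\eta$ | $z(\hat\kappa)-\epsilon$ | $z(\hat\kappa)$ | $\sqrt{\hat\kappa\,c(t_k)/\kappa}$ |
| III | $\eta\,h(t_{k-1})$ | $-z(\kappa)$ | $z(\kappa^*)$ | $\sqrt{c(t_k)/h(t_{k-1})}$ |

With the remaining probability, the arm set is a single unit vector in a fresh coordinate, with logit $z(\kappa)$. The distribution $\mathcal D$ does not depend on the hidden words.

**Theorem 3.1.** Suppose $d\ge C(M+\ln\kappa)^4$ and $S\ge7\sqrt M\ln\kappa$. For every $T$ and every $M$-batch algorithm under **M2**, even one that knows $\mathcal D$, some logistic instance in $\mathcal I$ has
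$$\mathrm R_T\ge\frac{\Psi_M}{CM^4\ln^5\kappa}.$$

**Corollary 3.2.** Fix $M\ge2$, $K>0$ and $\alpha'<\alpha_M$. No $M$-batch algorithm guarantees, on all logistic instances,
$$\mathrm R_T=O\Big((dS\ln T)^K\big(T^{\alpha_M}+(\kappa e^S)^K\,T^{\alpha'}\big)\Big).$$

Both statements are proved in Appendix A.

**Remark 3.3.** A Type III block is too rare for $U$ to be found by time $t_{k-1}$. Batch $k$ therefore plays almost only arms of slope about $1/\kappa$ in this block. It may discover $U$, but it learns $A$ at the slow rate. Batch $k+1$ then pays for the error in $A$ at the larger slope $1/\kappa^*$.

## 4 ProbeGLin

For a positive definite matrix $\mathbf V$, let $y(\mathbf V,\mathcal X)$ be an arm of $\mathcal X$ maximizing $\|x\|_{\mathbf V^{-1}}$. Say that $\mathcal X$ *escapes* $\mathbf V$ if this maximum exceeds $1$. Put
$$\Lambda=\ln(3ST),\qquad L=210\Lambda,\qquad\lambda=\frac1{2048S^2T}.$$
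With $y=y(\mathbf V,\mathcal X)$, define $\tilde y(\mathbf V,\mathcal X)=y/(\sqrt L\,\|y\|_{\mathbf V^{-1}})$ if $\mathcal X$ escapes $\mathbf V$, and $\tilde y(\mathbf V,\mathcal X)=0$ otherwise. Given an estimate $\theta_k$, the estimated gap of $x\in\mathcal X$ is $\hat g_k(x)=\max_{x'\in\mathcal X}\langle x'-x,\theta_k\rangle$.

> **Algorithm 1 (ProbeGLin).** Compute $\Psi$ and $t_1,\dots,t_M$, and set $\theta_0=0$. For $k=1,2,\dots$, halting after round $T$:
>
> 1. Let $N_1=0$, and $N_k=\lfloor d\,t_k/(10^6\Lambda\Psi)\rfloor$ for $k\ge2$. Let $\zeta_k=\hat\kappa\Psi/t_k$.
> 2. Let $\mathcal Y_1,\dots,\mathcal Y_{N_k}$ be the first arm sets of batch $k-1$. Set $\mathbf V_0=\lambda\mathbf I$ and $\mathbf V_i=\mathbf V_{i-1}+\tilde y_i\tilde y_i^\top$, where $\tilde y_i=\tilde y(\mathbf V_{i-1},\mathcal Y_i)$.
> 3. Run the following policy $\pi_k$ for $\lceil t_k\rceil$ rounds. Given $\mathcal X$, draw $i$ uniformly from $\{0,\dots,N_k\}$. If $\mathcal X$ escapes $\mathbf V_i$, choose uniformly among (a), (b) and (c). Otherwise choose (c).
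>    - (a) Play $y(\mathbf V_i,\mathcal X)$.
>    - (b) Sample from $\pi_{\rm sp}(\mathcal X)$.
>    - (c) Draw $\omega$ uniformly from $(0,1)$, set $\varrho=1\wedge(\zeta_k/\omega)$, and sample from $\pi_{\rm sp}(\{x\in\mathcal X:\hat g_{k-1}(x)\le\varrho\})$.
> 4. Let $\theta_k$ maximize the likelihood of the data of batch $k$ over $\|\theta\|\le S$.

We call (a) and (b) *probes*, and (c) the *local step*. Since $t_M=T$, there are at most $M$ batches.

**Theorem 4.1.** For all $T,M\ge1$ and every instance in $\mathcal I$, ProbeGLin has regret
$$\mathrm R_T\le CM\,\Psi_M\ln^3(3ST).$$

The proof is in Appendix B.

**Corollary 4.2.** Under the assumptions of Theorem 3.1, and for $M\le\lceil\log_2T\rceil$, the minimax regret over $\mathcal I$ is $\Psi_M$ up to polylogarithmic factors in $S,T,\kappa$. This holds under both **M1** and **M2**, whether or not $\mathcal D$ is known.

**Remark 4.3.** ProbeGLin never estimates a slope and never eliminates an arm. The probes make all logits accurate to a constant on most arm sets. On those sets, every arm used by the next local step has slope comparable to $v(\mathcal X)$, so the design needs no reweighting.

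**Remark 4.4.** Let $M\ge2$ and $\varepsilon>0$. By Proposition 2.3(a), $\Psi\le d\,T^{\alpha_M+\varepsilon}$ once $T\ge d^2\kappa^{7+2/\varepsilon}$. For shorter horizons the regret is at most $T$. So the regret is always
$$\tilde O\big(Md\,T^{\alpha_M+\varepsilon}\big)+d^2\kappa^{7+2/\varepsilon},$$
and the exponent in Corollary 3.2 cannot be increased.

## 5 Conclusion and Future Work

Recursion (3) gives the regret of $M$-batch generalized linear bandits in terms of the parameters of [SDBS24], at every horizon. For long horizons, the unavoidable price of the first batch is the factor $(\kappa\hat\kappa/\kappa^*)^{1/(2^M-1)}$. For shorter horizons, the difficulty of the first batch recurs in later batches on rarer arm sets.

Our hard instances have exponentially many arms, and dimension at least polylogarithmic in $\kappa$. We do not determine the trade-off for few arms, for constant dimension, or for a learner that does not know $\kappa$.

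## A Analysis of the Lower Bound

### A.1 Additional Notation

Since $\kappa\ge12$, we have $5\le\ell\le3\ln\kappa$. For a large enough constant in the assumption on $d$,
$$d\le40M\ell m,\qquad m/\ell\ge\max\{16M,\ 2\ln(2\kappa d^2)\}.\tag{5}$$

Two words are *close* if their agreement exceeds $1/\ell$. By the Chernoff bound, a uniform word is close to a given word with probability at most $(e\ell/q)^{m/\ell}\le e^{-m/\ell}$.

Fix a block. A policy *knows* $U$ if, on this block's arm set, it plays a first word close to $U$ with probability greater than $1/\kappa$. Knowing $A$ is defined in the same way, using the second word.

### A.2 Preliminary Lemmas

**Lemma A.1.** Every block has $0\le\epsilon\le1$ and $0\le B\le\ell$. Every choice of hidden words gives an instance in $\mathcal I$.

*Proof.* By (1), $z(\kappa)\ge\ln(\kappa/4)>1$. Since $\dot\mu(z)\le e^{-|z|}$, also $z(\kappa)\le\ell/2$.

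In Type II, $\epsilon\le1$ because $\hat\kappa\le\kappa$. In Type III, the third term of (2) is at least the first, which gives $\epsilon\le1/\kappa^*$. The bounds on $B=z_1-z_0-\epsilon$ follow.

All logits lie in $[-z(\kappa),z(\kappa)]$, so all slopes are at least $1/\kappa$. Every optimal slope is at most $1/\kappa^*$. Each block has $p\le\eta$ and $p\,\dot\mu(z_1)\le\eta/\hat\kappa$. So the block probabilities sum to less than one, and
$$\mathbb E\,v\le M\eta/\hat\kappa+1/\kappa\le1/\hat\kappa.$$

The construction uses $M(16\ell m+1)+1\le d$ coordinates. Finally,
$$\|\theta^*\|^2\le3M(\ell^2/4+\ell^2+1)+\ell^2/4\le5M\ell^2\le S^2.\qquad\square$$

**Lemma A.2.** Let $Z$ be a uniform word and $H$ an observation. Suppose that changing one letter of $Z$ changes the law of $H$ by KL divergence at most
$$\xi:=4\eta\ell^2d^2/m^2.$$
Let $\nu_H$ be a measure on words, determined by $H$, with expected total mass at most $2\kappa d^2$. Then
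$$\mathbb P\big[\nu_H(\text{words close to }Z)\ge1\big]\le\frac1{4M}.$$

*Proof.* The letters are independent and KL divergence is convex, so
$$I(Z;H)=\sum_iI(Z_i;H\mid Z_{<i})\le\sum_iI(Z_i;H\mid Z_{-i})\le m\xi.$$
Let $P$ be the probability of the event. Let $P_0$ be its probability under the product of the marginal laws of $Z$ and $H$. Markov's inequality and (5) give
$$P_0\le2\kappa d^2e^{-m/\ell}\le e^{-m/(2\ell)}.$$
Data processing gives $P\ln(1/P_0)\le I(Z;H)+\ln2$. Using (5) again,
$$P\le2\ell\xi+\frac{2\ell}m\le12800\,\eta M^2\ell^5+\frac1{8M}\le\frac1{4M}.\qquad\square$$

**Lemma A.3.** Consider a block of Type I or III, and a time $t\le T$ with $pt\le\eta\kappa d^2$. With probability at least $1-1/(4M)$, no policy chosen by time $t$ knows $U$.

*Proof.* Condition on all hidden words except $U$. Define a *clipped* environment by replacing $\mathrm{agr}(u,U)$ with $\mathrm{agr}(u,U)\wedge(1/\ell)$ in this block. Its logits lie in $[z_0,z_0+2]$, so by (1) its slopes are at most $e^2/\kappa$.

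Let $H$ be the history of the first $\lfloor t\rfloor$ rounds in the clipped environment. Changing one letter of $U$ moves each logit of this block by at most $\ell/m$ and affects no other block. By the chain rule, the law of $H$ changes by KL divergence at most
$$pt\cdot\frac{e^2\ell^2}{2\kappa m^2}\le\xi.$$

Let $\nu_H$ be the sum of two measures:

- the counting measure of the first words played in this block;
- $\kappa$ times the sum of the first-word distributions, on this block, of the policies chosen by time $t$.

Its expected mass is at most $pt+\kappa M\le2\kappa d^2$. By Lemma A.2, with probability at least $1-1/(4M)$, no first word close to $U$ is played and no chosen policy knows $U$.

For each $U$, a history in which no close first word is played has the same likelihood in the clipped and true environments. So this event has the same probability in both. $\square$

**Lemma A.4.** Suppose block $k$ has Type II or III. For Type II, let $\sigma=\lfloor t_k\rfloor$. For Type III, let $\sigma$ be the earlier of $\lfloor t_k\rfloor$ and the first time a policy that knows $U$ is chosen. With probability at least $1-1/(4M)$, no policy chosen at or before time $\sigma$ knows $A$.

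*Proof.* Condition on all hidden words except $A$. Then $\sigma$ is a stopping time whose rule does not involve $A$. Let $H$ be the history up to $\sigma$. Changing one letter of $A$ moves each logit by at most $\epsilon/m$.

In Type II, all slopes are at most $e/\hat\kappa$. The KL divergence is therefore at most
$$\frac{e\,p\,t_k\,\epsilon^2}{2\hat\kappa m^2}=\frac{e\,\eta\,t_k\,c(t_k)}{2\kappa m^2}\le\xi,$$
since $t_kc(t_k)\le\kappa d^2$.

In Type III, an arm whose first word is not close to $U$ has slope at most $e^2/\kappa$, for every value of $A$. Policies executed in rounds $1,\dots,\sigma$ play the remaining arms with probability at most $1/\kappa$, and those arms have slope at most $1/4$. The KL divergence is therefore at most
$$p\,t_k\cdot\frac{\epsilon^2}{2m^2}\cdot\frac{e^2+1/4}{\kappa}\le\frac{4\eta\,t_k\,c(t_k)}{\kappa m^2}\le\xi.$$

Apply Lemma A.2 with $\nu_H$ equal to $\kappa$ times the sum of the second-word distributions of the policies chosen at or before time $\sigma$. $\square$

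**Lemma A.5.** Suppose that $\pi$ does not know $U$ in block $k$ of Type I, or does not know $A$ in block $k$ of Type II or III. Then $\mathrm{reg}(\pi)\ge\eta f_k/4$.

*Proof.* On this block, the relevant word played by $\pi$ is not close to the hidden one with probability at least $1-1/\kappa\ge11/12$.

In Type I, such an arm has logit at most $1-z(\kappa)\le0$. Its regret is at least $\mu(z(\kappa))-\frac12=\sqrt{1/4-1/\kappa}\ge0.4$. Also $p=\eta f_k$.

In Types II and III, such an arm has logit at most $z_1-\epsilon/2$. By (1), its regret is at least $e^{-1/2}\dot\mu(z_1)\epsilon/2\ge0.3\,\dot\mu(z_1)\epsilon$. The table gives $p\,\dot\mu(z_1)\,\epsilon=\eta f_k$.

The claim follows because $0.3\cdot11/12>1/4$. $\square$

### A.3 Proof of Theorem 3.1

Apply Lemma A.3 with $t=t_k$ to each Type I block $k$, and with $t=t_{k-1}$ to each Type III block $k$. Its hypothesis holds because $t\,h(t)\le t\,c(t)\le\kappa d^2$. Apply Lemma A.4 to each block of Type II or III. With probability at least $1/2$, all these conclusions hold. We work on that event.

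We have $\sum_jn_j=T$ and $t_1\le\dots\le t_M=T$ (Lemma C.1). So there is a smallest $k\ge0$ with $n_{k+1}\ge t_{k+1}/M$. By minimality, $T_j\le t_j$ for all $0\le j\le k$. Consider block $k$.

- **Type I.** The policy $\pi_{k+1}$ is chosen at time $T_k\le t_k$, so it does not know $U$. This case includes $k=0$.
- **Type II.** For the same reason, $\pi_{k+1}$ does not know $A$.
- **Type III.** The policies $\pi_1,\dots,\pi_k$ are chosen by time $T_{k-1}\le t_{k-1}$, so none of them knows $U$. Hence $\sigma\ge T_k$, and $\pi_{k+1}$ does not know $A$.

By Lemma A.5,
$$n_{k+1}\,\mathrm{reg}(\pi_{k+1})\ge\frac{t_{k+1}}M\cdot\frac{\eta f_k}4=\frac{\eta\Psi}{4M}.$$
Averaged over the hidden words, $\mathrm R_T\ge\eta\Psi/(8M)$. Some choice of words attains this bound, and it lies in $\mathcal I$ by Lemma A.1. $\square$

### A.4 Proof of Corollary 3.2

Take $\kappa^*=\hat\kappa=4$, the smallest $d$ and $S$ allowed by Theorem 3.1, and $T=\lceil\kappa^N\rceil$ for a constant $N\ge8$. Then $e^S=\kappa^{7\sqrt M}$. For large enough $N$, the proposed bound is $T^{\alpha_M}\,\mathrm{polylog}(\kappa)$.

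Theorem 3.1 and Proposition 2.3(a) give regret at least $\kappa^{1/(2^M-1)}T^{\alpha_M}/\mathrm{polylog}(\kappa)$. Letting $\kappa\to\infty$ gives a contradiction. $\square$

## B Regret Analysis of ProbeGLin

### B.1 Additional Notation

If $T\le\kappa d^2$, then $\Psi=T$ and there is nothing to prove. Assume $T>\kappa d^2$. Lemma C.1 then gives, for $1\le k\le M$,
$$\Psi\ge\max\{\kappa d^2,\ d\sqrt{T/\hat\kappa}\},\qquad c(t_k)=\frac{\kappa d^2}{t_k}\ge\frac{\kappa d^2}{\Psi}\,c(t_{k-1}).\tag{6}$$
In particular $N_k\le t_{k-1}$, so Step 2 is well defined.

In Sections B.2 and B.3, $k$ is a batch that is followed by another one. The symbols $\mathbb E_{\mathcal X}$ and $\mathbb P_{\mathcal X}$ refer to a fresh arm set, with the history held fixed.

Let $\Delta_k=\theta_k-\theta^*$ and $g(x)=\langle x^*-x,\theta^*\rangle$. Define a uniform error and a localized error:
$$W_k(\mathcal X)=\max_{x\in\mathcal X}|\langle x,\Delta_k\rangle|,\qquad E_k(\mathcal X)=\max_{x\in\mathcal X}\Big(|\langle x,\Delta_k\rangle|-\frac{g(x)}2\Big).$$
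Then $0\le E_k\le W_k$. Every arm has $|\langle x,\Delta_k\rangle|\le g(x)/2+E_k$. So $\max_x\langle x,\theta_k\rangle$ is within $E_k$ of $\langle x^*,\theta^*\rangle$, and
$$\tfrac12g(x)-2E_k\le\hat g_k(x)\le\tfrac32g(x)+2E_k.\tag{7}$$

Call $\mathcal X$ *$k$-warm* if $W_k(\mathcal X)\le1/8$, and *$k$-cold* otherwise. By convention, every arm set is $0$-cold. On a $k$-warm set, (7) shows that the arm played by the local step of batch $k+1$ satisfies
$$g(x)\le2\varrho+4E_k\le5/2.\tag{8}$$

### B.2 Concentration Inequalities

The first lemma is the standard likelihood argument (see [Zha06]) combined with (1).

**Lemma B.1.** With probability at least $1-T^{-2}$,
$$\mathbb E_{\mathcal X}\mathbb E_{x\sim\pi_k(\mathcal X)}\big[\dot\mu(\langle x,\theta^*\rangle)\,\psi(\langle x,\Delta_k\rangle)\big]\le\frac{160\,d\Lambda}{t_k}.$$

*Proof.* Condition on the earlier batches. The $n_k\in[t_k,T]$ samples of batch $k$ are then i.i.d. Let $G(\theta)$ be the left side with $\theta-\theta^*$ in place of $\Delta_k$. Let
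$$\mathcal L(\theta)=\sum_s\big(b(\langle x_s,\theta\rangle)-r_s\langle x_s,\theta\rangle\big),$$
summed over the batch. The function $G$ is $\frac12$-Lipschitz, and $\mathcal L$ is $T$-Lipschitz.

Put $J(z,z')=\frac12b(z)+\frac12b(z')-b(\frac{z+z'}2)$. For $|z-z'|\le1$, inequality (1) gives $J\ge\dot\mu(z)(z-z')^2/(8e)$. Moreover, $J$ increases as $z'$ moves away from $z$. So $J\ge\dot\mu(z)\psi(z'-z)/22$ for all $z,z'$, and hence
$$e^{-J}\le1-\dot\mu(z)\psi(z'-z)/44.$$
For fixed $\theta$, it follows that
$$\mathbb E\,e^{(\mathcal L(\theta^*)-\mathcal L(\theta))/2}=\big(\mathbb E\,e^{-J(\langle x,\theta^*\rangle,\langle x,\theta\rangle)}\big)^{n_k}\le e^{-n_kG(\theta)/44}.$$

Take a $(1/T)$-net of the ball of radius $S$ with at most $e^{d\Lambda}$ points. By Markov's inequality and a union bound, with probability at least $1-T^{-2}$ every net point satisfies
$$n_kG(\theta)/44\le(\mathcal L(\theta)-\mathcal L(\theta^*))/2+3d\Lambda.$$
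The net point nearest to $\theta_k$ has $\mathcal L(\theta)\le\mathcal L(\theta^*)+1$. Therefore $n_kG(\theta_k)\le22+132d\Lambda+\frac12\le160d\Lambda$. $\square$

**Lemma B.2 ([ZJZ25, Lemma 1] with $\epsilon=1/2$).** Let $\mathbf W_1\preceq\dots\preceq\mathbf W_N$ be random positive definite $d\times d$ matrices, and let $0\preceq\mathbf X_i\preceq\mathbf W_i$. Let $\mathbf Y_i$ be the expectation of $\mathbf X_i$ given $\mathbf W_1,\mathbf X_1,\dots,\mathbf X_{i-1},\mathbf W_i$. With probability at least $1-\delta$,
$$\sum_i\mathbf X_i\preceq\tfrac32\sum_i\mathbf Y_i+26\ln\big((N+1)d/\delta\big)\,\mathbf W_N.$$

**Corollary B.3.** Write $N=N_k$. With probability at least $1-T^{-2}$, the matrices of batch $k$ satisfy
$$\mathbf V_N\preceq2\lambda\mathbf I+3\sum_{i=0}^{N-1}\mathbb E_{\mathcal X}\big[\tilde y(\mathbf V_i,\mathcal X)\,\tilde y(\mathbf V_i,\mathcal X)^\top\big].$$

*Proof.* This is trivial for $N=0$. Otherwise, apply Lemma B.2 with $\mathbf X_i=\tilde y_i\tilde y_i^\top$, $\mathbf W_i=\mathbf V_{i-1}/L$ and $\delta=T^{-2}$. Since $(N+1)d\le T^2$, the last term is at most $(104\ln T/L)\mathbf V_N\preceq\mathbf V_N/2$. The left side is $\mathbf V_N-\lambda\mathbf I$. Rearranging gives the claim. $\square$

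### B.3 Preliminary Lemmas

In this subsection, assume that the conclusions of Lemma B.1 and Corollary B.3 hold for all batches. Since all slopes are at least $1/\kappa$,
$$\mathbb E_{\mathcal X}\mathbb E_{x\sim\pi_k(\mathcal X)}\psi(\langle x,\Delta_k\rangle)\le160\,\kappa d\Lambda/t_k.\tag{9}$$

**Lemma B.4.** There is a function $Y_k\ge0$ with $\mathbb E_{\mathcal X}Y_k\le C\Lambda c(t_k)$ such that
$$\psi(W_k)\le\frac{\kappa d^2}{128\Psi}+Y_k.$$
Consequently $\mathbb P_{\mathcal X}[k\text{-cold}]\le C\Lambda c(t_k)$. The latter also holds for $k=0$.

*Proof.* Let $Y_k(\mathcal X)=9d\,\mathbb E_{x\sim\pi_k(\mathcal X)}\psi(\langle x,\Delta_k\rangle)$. The bound on its mean follows from (9). Write $N=N_k$.

If $\mathcal X$ escapes $\mathbf V_N$, then it escapes every $\mathbf V_i$. Probe (b) then has probability $1/3$, and (4) gives $\psi(W_k)\le Y_k$.

Otherwise $W_k\le\|\Delta_k\|_{\mathbf V_N}$, and it remains to bound this norm. Let $\Delta'=\Delta_k/\max\{1,\|\Delta_k\|_{\mathbf V_N}\}$. For any $i<N$ and any arm set $\mathcal X'$, Cauchy–Schwarz gives $|\langle\tilde y(\mathbf V_i,\mathcal X'),\Delta'\rangle|\le1$. Also, $\tilde y$ and $\Delta'$ are multiples of $y$ and $\Delta_k$ by factors in $[0,1]$. Therefore
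$$\langle\tilde y(\mathbf V_i,\mathcal X'),\Delta'\rangle^2\le\psi\big(\langle y(\mathbf V_i,\mathcal X'),\Delta_k\rangle\big)\,\mathbf 1\{\mathcal X'\text{ escapes }\mathbf V_i\}.$$

When $\mathcal X'$ escapes $\mathbf V_i$, the policy draws index $i$ and probe (a) with probability $1/(3(N+1))$. By (9), the expectations of the right sides sum over $i<N$ to at most $6N\cdot160\kappa d\Lambda/t_k$. This also holds for $N=0$, where the sum is empty. Corollary B.3 now gives
$$\psi(\|\Delta_k\|_{\mathbf V_N})=\|\Delta'\|^2_{\mathbf V_N}\le8\lambda S^2+\frac{2880\,N\kappa d\Lambda}{t_k}\le\frac1{256T}+\frac{\kappa d^2}{256\Psi}\le\frac{\kappa d^2}{128\Psi}.$$

Finally, a $k$-cold set has $\psi(W_k)>1/64$, so $Y_k>1/128$ by (6). Apply Markov's inequality. The case $k=0$ holds because $c(0)=1$. $\square$

Let $\bar E_k=\mathbb E_{\mathcal X}[v\,E_k\,\mathbf 1\{k\text{-warm}\}]$, so that $\bar E_0=0$.

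**Lemma B.5.** $\bar E_k\le C\Lambda f_k$.

*Proof.* We split the $k$-warm sets according to their status one batch earlier.

*Sets that are $(k-1)$-cold.* Lemma B.4 and the bounds on $v$ give
$$\mathbb E_{\mathcal X}[v^2\,\mathbf 1\{(k-1)\text{-cold}\}]\le\frac{C\Lambda c(t_{k-1})}{(\kappa^*)^2}\wedge\frac1{\kappa^*\hat\kappa}\le\frac{C\Lambda h(t_{k-1})}{(\kappa^*)^2}.$$
On $k$-warm sets, $E_k^2\le\psi(W_k)$. By Lemma B.4 and (6),
$$\mathbb E_{\mathcal X}[E_k^2\,\mathbf 1\{k\text{-warm},\,(k-1)\text{-cold}\}]\le\frac{\kappa d^2}{128\Psi}\,C\Lambda c(t_{k-1})+C\Lambda c(t_k)\le C\Lambda c(t_k).$$
By Cauchy–Schwarz, these sets contribute to $\bar E_k$ at most
$$C\Lambda\sqrt{h(t_{k-1})c(t_k)}/\kappa^*\le C\Lambda f_k.$$

*Sets that are $(k-1)$-warm.* Let $Q(\mathcal X)=3d\,\mathbb E\,\psi(\langle y,\Delta_k\rangle)$, where $y$ is drawn by the local step of batch $k$ on $\mathcal X$. That step has probability at least $1/3$ on every arm set. By (8) and (1), its arms have slope at least $e^{-5/2}v$ on $(k-1)$-warm sets. Lemma B.1 therefore gives
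$$\mathbb E_{\mathcal X}[v\,Q\,\mathbf 1\{(k-1)\text{-warm}\}]\le C\Lambda d^2/t_k.\tag{10}$$

Let $\mathcal X$ be both $k$-warm and $(k-1)$-warm, and let $x$ attain $E_k$. Since $E_k\ge0$, we have $g(x)\le2W_k\le1/4$. By (7), $\hat g_{k-1}(x)\le3/8+1/4<1$. Thus $x$ belongs to the set used in the local step with probability
$$\mathbb P[\varrho\ge\hat g_{k-1}(x)]\ge\frac1{1+\hat g_{k-1}(x)/\zeta_k}.$$
Applying (4) on that event, and then (7), gives
$$\langle x,\Delta_k\rangle^2\le Q\Big(1+\frac{2E_{k-1}}{\zeta_k}\Big)+\frac{3Q}{2\zeta_k}\,g(x).$$
Take square roots and use $\sqrt{3Qg/(2\zeta_k)}\le g/2+Q/\zeta_k$. This yields
$$E_k\le\sqrt{Q\,(1+2E_{k-1}/\zeta_k)}+Q/\zeta_k.$$

Multiply by $v$ and integrate, recalling that $\zeta_k=\hat\kappa f_{k-1}=\hat\kappa\Psi/t_k$. By (10) and Cauchy–Schwarz, these sets contribute at most
$$\sqrt{\frac{C\Lambda d^2}{\hat\kappa t_k}\Big(1+\frac{2\bar E_{k-1}}{f_{k-1}}\Big)}+\frac{C\Lambda d^2}{\hat\kappa\Psi}.$$
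The second term of (2) gives $d/\sqrt{\hat\kappa t_k}\le f_k$. By (6), $d^2/(\hat\kappa\Psi)\le\Psi/T\le f_k$.

*Induction.* We have shown that, for an absolute constant $C_1\ge1$,
$$\bar E_k/f_k\le C_1\Lambda+\sqrt{C_1\Lambda\,(1+2\bar E_{k-1}/f_{k-1})}.$$
Starting from $\bar E_0=0$, induction gives $\bar E_k/f_k\le4C_1\Lambda$. $\square$

### B.4 Proof of Theorem 4.1

Batch $k$ has at most $2t_k$ rounds. The first batch therefore costs at most $2\Psi$. The events of Section B.2 fail with total probability at most $2MT^{-2}$, which costs at most $2M$.

**Probes.** Fix $k\ge2$. Each nonzero $\tilde y_i$ multiplies the determinant by $1+1/L$, and $\mathbf V_{N_k}\preceq(\lambda+T)\mathbf I$. So at most
$$2Ld\ln(1+T/\lambda)\le Cd\Lambda^2$$
of the sets $\mathcal Y_i$ escape $\mathbf V_{i-1}$. Since $\mathcal Y_i$ has law $\mathcal D$ and is independent of $\mathbf V_{i-1}$,
$$\mathbb E\sum_{i=0}^{N_k}\mathbb P_{\mathcal X}[\mathcal X\text{ escapes }\mathbf V_i]\le Cd\Lambda^2+1.$$
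The expected number of probes in batch $k$ is thus at most
$$2t_k\cdot\frac{Cd\Lambda^2}{N_k+1}\le C\Lambda^3\Psi.$$
Each probe costs at most $1$.

**Local steps.** Consider batch $k+1$ with $k\ge1$. Since $\zeta_{k+1}\ge1/T$,
$$\mathbb E\varrho\le\zeta_{k+1}(1+\ln T)\le\Lambda\hat\kappa f_k.$$
On a $k$-warm set, (8) and (1) bound the regret of a local step by $e^{5/2}v\,(2\varrho+4E_k)$. On a $k$-cold set it is at most $1$. By Lemmas B.4 and B.5, the expected regret per round from local steps is at most
$$C\Lambda c(t_k)+e^{5/2}\big(2\Lambda f_k+4\bar E_k\big)\le C\Lambda f_k.$$
Over the batch this totals at most $C\Lambda\,t_{k+1}f_k=C\Lambda\Psi$.

Summing over the batches gives $\mathrm R_T\le CM\Lambda^3\Psi$. $\square$

## C Properties of the Rate

**Lemma C.1.** The rate $\Psi$ is well defined, and $\Psi=t_1\le\dots\le t_M=T$. If $T\le\kappa d^2$, then $\Psi=T$. Otherwise (6) holds.

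*Proof.* The function $F$ is positive, continuous and nonincreasing in both arguments, with $F(0,0)=1$. By induction, $t_k(\rho)$ is nondecreasing in $k$. For $k\ge1$ it is also continuous and strictly increasing in $\rho$, and at least $\rho$.

If $\rho\le\kappa d^2$, then $t_k(\rho)=\rho$ for all $k\ge1$. So $\Psi$ exists, is unique, and equals $T$ when $T\le\kappa d^2$.

If $T>\kappa d^2$, it follows that $\Psi>\kappa d^2$. Also $\Psi=Tf_{M-1}\ge T\,F(T,T)\ge d\sqrt{T/\hat\kappa}$. The last inequality in (6) follows from $t_k=\Psi/f_{k-1}\le\Psi/c(t_{k-1})$. $\square$

**Proof of Proposition 2.3(a).** By (6), $\Psi\ge\kappa^3d^2$, so $c(t_k)\le\kappa^{-2}$ for $k\ge1$. Hence the third term of (2) attains $f_1$, and the second attains $f_k$ for $k\ge2$.

Put $r=\Psi/d^2$, $y_k=t_k/(\hat\kappa d^2)$ and $\bar\kappa=\kappa\hat\kappa/\kappa^*$. Recursion (3) becomes $y_2=r^{3/2}\bar\kappa^{-1/2}$ and $y_{k+1}=r\sqrt{y_k}$ for $k\ge2$. Therefore
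$$y_M^{2^{M-1}}=r^{2^M-1}/\bar\kappa.$$
Substitute $y_M=n/\hat\kappa$ and solve for $r$. $\square$

**Proof of Proposition 2.3(b).** Let $F'(s,t)=\sqrt{c(t)\max\{c(s),1/\kappa\}}$. For $s\le t$ we have $F\le F'\le4F$. Define $t_k'$ and $\Psi'$ by using $F'$ in (3). By induction, $t'_k(\rho)\le t_k(\rho)\le t'_k(4\rho)$, so $\Psi\le\Psi'\le4\Psi$.

For $r=\rho/(\kappa d^2)\ge1$ and $u_k=1/c(t'_k)$, the recursion reads
$$u_{-1}=u_0=1,\qquad u_{k+1}=r\sqrt{u_k\,(u_{k-1}\wedge\kappa)}.$$
For $2\le j\le M$, let $u^{(j)}$ be the sequence that takes the first argument of the minimum when $k<j$ and the second when $k\ge j$. Each $u^{(j)}$ dominates $u$. Since $u$ is nondecreasing, it equals one of them. So $u_M=\min_ju^{(j)}_M$.

For $k\le j$ we have $u^{(j)}_k=r^{a_k}$, where $a_{-1}=a_0=0$ and $a_{k+1}=1+(a_k+a_{k-1})/2$. The solution is
$$a_k=\tfrac23k+\tfrac29\big(1-(-\tfrac12)^k\big).$$
The remaining steps give
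$$u_M^{(j)}=(r^2\kappa)^{1-2^{j-M}}\,r^{a_j2^{j-M}}.$$
Since $\gamma_j=(a_j-2)2^{j-1}$, the equation $u_M^{(j)}=n/\kappa$ is equivalent to
$$(r\kappa)^{2^M+\gamma_j}=\kappa^{\gamma_j+2^{j-1}}\,n^{2^{M-1}}.$$
Each $u^{(j)}_M$ increases with $r$, so $\Psi'/d^2$ is the largest of these values of $r\kappa$. Index $j$ attains it when $r^{a_{j-2}}<\kappa<r^{a_{j-1}}$. This is a nonempty range of $r$, and hence of horizons. $\square$

**Proof of Proposition 2.3(c).** The lower bound is in (6). For the upper bound, take $\rho=2\max\{\kappa d^2,\ d\sqrt{T/\hat\kappa}\}$ in (3). The third term of $F(t_{k-1},t_k)$ is at most $c(t_{k-1})/4$, so
$$t_{k+1}\ge\min\big\{2t_k,\ 2\sqrt{Tt_k},\ 8\max\{t_{k-1},1\}\big\}.$$
Since $t_1=\rho\ge2$, induction gives $t_k\ge2^k\wedge T$ for $k\ge1$. Hence $t_M\ge T$, and $\Psi\le\rho$. $\square$
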